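# Change Point Detection for Bounded Nonlinear Dynamics in Gaussian Noise: A Zero-Entropy Law for Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded multivariate signal is observed in i.i.d. Gaussian noise of known variance $\sigma^2$. At an unknown time it moves from one compact shift-invariant class to another. The dynamics may be nonlinear or chaotic, with unknown parameters and initial state. We require the probability of a false alarm by time $n$ to be at most $n/\gamma$, and write the optimal worst-case delay, as $\gamma\to\infty$, in the form $\log\gamma/I(\sigma)$.

We prove that $2\sigma^2I(\sigma)$ is nonincreasing and identify its limit as $\sigma\to\infty$. The limit is the least power that the difference of the two signals retains after projection on its zero-entropy (Pinsker) factor. Hence the delay scales like $\sigma^2$ exactly when this power is positive. We also find, at every noise level, the best rate of a CUSUM test with a fixed quadratic score of the kind used in singular spectrum analysis. Such scores can be optimal, slower by a factor of order $\sigma^2$, or unable to achieve any positive rate.

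## 1 Introduction

Many monitored signals oscillate or evolve even when nothing is wrong. Change point detection (CPD) must then separate a change in the dynamics from the motion that the dynamics normally produce.

Alanqary, Alomar and Shah [1] approach this problem through multivariate singular spectrum analysis (SSA). They assume that lagged vectors of the signal lie in a low-dimensional subspace, and feed the squared distance from that subspace into a cumulative sum (CUSUM) test. Their bounds on the average run length (ARL) give a delay that is logarithmic in the time to a false alarm.

One stated attraction of SSA is that it copes with nonlinear signals, but the subspace assumption is linear. This leaves two questions. How quickly can a change in arbitrary dynamics be detected? How much of that performance can SSA deliver?

When both signals are known, the delay is $2\sigma^2\log\gamma$ divided by the power of their difference. We show what replaces this power when only the possible dynamics are known and the noise is strong. Every stationary process has a largest factor of zero entropy. Only the projection of the difference on that factor contributes at order $\sigma^{-2}$.

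**Contributions.** All results concern bounded signals in Gaussian noise, with $\gamma\to\infty$ taken before any limit in $\sigma$.

1. We determine the weak-signal constant for every pair of compact shift-invariant classes, with no rank, smoothness or mixing assumption (Theorem 4.1).
2. We show that the delay can scale like any even power of $\sigma$. It is at least of order $\sigma^4$ when the classes carry sub-Gaussian invariant laws with equal means, as many chaotic systems do (Theorem 4.2).
3. We compute the best rate of CUSUM tests with a fixed SSA-type score (Theorem 4.3).
4. If the pre-change class is uniquely ergodic, we approach the optimal rate using training data and no knowledge of either class (Theorem 4.4).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Problem Setup

**Model.** We observe $X(t)\in\mathbb R^N$, where

$$X(t)=\begin{cases}f_0(t)+\sigma e(t),&t<\tau,\\ f_1(t)+\sigma e(t),&t\ge\tau,\end{cases}$$

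and the $e(t)$ are independent standard Gaussian vectors. Monitoring starts at $t=1$, and $\tau=\infty$ means no change. We write $X(a:b)$ for the matrix with rows $X(a),\dots,X(b)$, and $|\cdot|$ for the Euclidean or Frobenius norm. The shift is $(Sf)(t)=f(t+1)$. The following assumption holds throughout.

**Assumption 2.1.** For $i=0,1$, the signal $f_i$ belongs to a nonempty set $\mathcal F_i\subset(\mathbb R^N)^{\mathbb Z}$ that is compact in the product topology and satisfies $S\mathcal F_i=\mathcal F_i$.

In particular, $|f_i(t)|\le B$ for some constant $B$. The assumption covers the outputs $f(t)=O_\theta(x_t)$ of all two-sided orbits of $x_{t+1}=T_\theta(x_t)$, when states and parameters range over compact metric spaces and $T,O$ are jointly continuous. It also covers the orbit closure of any bounded sequence.

**Performance.** A detector is a stopping time $\hat\tau\ge1$, possibly randomized. It has *level* $\gamma$ if

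$$P(\hat\tau\le n\mid\tau=\infty)\le n/\gamma\quad\text{for all }n\text{ and all }f_0\in\mathcal F_0.\tag{1}$$

This implies $ARL_0=\mathbb E[\hat\tau\mid\tau=\infty]\ge\gamma/2$. The bound on $ARL_0$ in [1] is also derived from an inequality of this form. The delay is Lorden's worst case,

$$ARL_1=\sup_{\tau,f_0,f_1}\operatorname{ess\,sup}\ \mathbb E\big[(\hat\tau-\tau+1)^+\mid X(1:\tau-1)\big].$$

Let $ARL_1^*(\gamma)$ be its infimum over detectors of level $\gamma$.

**Three sizes of a change.** Let $\mathcal M_i$ be the set of shift-invariant probability measures on $\mathcal F_i$. Let $\Lambda$ be the corresponding set for pairs $(f,g)\in\mathcal F_1\times\mathcal F_0$.

For $\lambda\in\Lambda$, the *Pinsker algebra* $\Pi_\lambda$ is generated by the finite partitions of zero entropy rate. It contains all events when $\lambda$ has zero entropy. It is trivial for an i.i.d. process or a mixing Markov chain.

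For $\mu\in\mathcal M_i$, define the spectral measure $F_\mu$ on the circle by $\int e^{ik\omega}dF_\mu=\mathbb E_\mu\langle f(k),f(0)\rangle$. Let $F_\mu^s$ be its singular part with respect to Lebesgue measure.

**Definition 2.1.** The total, deterministic and spectral sizes of the change are given by

$$\Delta^2=\min_{\lambda\in\Lambda}\mathbb E_\lambda|f(0)-g(0)|^2,$$

$$\Delta_{\rm det}^2=\inf_{\lambda\in\Lambda}\mathbb E_\lambda\big|\mathbb E_\lambda[f(0)-g(0)\mid\Pi_\lambda]\big|^2,$$

$$\Delta_{\rm SSA}^2=\inf_{\mu_0\in\mathcal M_0,\ \mu_1\in\mathcal M_1}\int\Big(\sqrt{dF^s_{\mu_1}}-\sqrt{dF^s_{\mu_0}}\Big)^2.$$

## 3 Algorithm

We keep the architecture of [1]. Given a window length $L$, a function $\phi:\mathbb R^{L\times N}\to\mathbb R$ and a constant $c$, put $y(L-1)=0$ and

$$D(t)=\tfrac1L\phi\big(X(t-L+1:t)\big)-c,\qquad y(t)=\max\{y(t-1)+D(t),0\}.$$

The alarm time is $\hat\tau_h=\inf\{t\ge L:y(t)\ge h\}$.

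**Definition 3.1.** A family $(\hat\tau_h)_{h>0}$ *achieves the rate* $r>0$ if there is a constant $C$ such that, for all $h,n,f_0$,

$$P(\hat\tau_h\le n\mid\tau=\infty)\le Cne^{-h},\qquad ARL_1\le C+h/r.$$

Choosing $h=\log(C\gamma)$ then gives level $\gamma$ and delay at most $\log\gamma/r+O(1)$. The exponent $1$ in $e^{-h}$ is a normalization, since the score can be rescaled.

**SSA-type scores** use $\phi(x)=\operatorname{tr}(x^T\mathbf Qx)$, where $\mathbf Q$ is any symmetric $L\times L$ matrix. In [1], $\mathbf Q$ is a multiple of an orthogonal projection.

**Template scores** replace the subspace by weighted sets of windows. For compactly supported priors $\pi_0,\pi_1$ on $\mathbb R^{L\times N}$, they use

$$\phi(x)=\log\frac{\int e^{-|x-a|^2/2\sigma^2}\,\pi_1(da)}{\int e^{-|x-a|^2/2\sigma^2}\,\pi_0(da)}.\tag{2}$$

This function is Lipschitz, because its gradient is $\sigma^{-2}$ times a difference of posterior means. For either kind of score, define

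$$m_\phi(f)=\tfrac1L\mathbb E\,\phi\big(f(1:L)+\sigma e\big),\qquad \psi_\phi(f)=\tfrac1L\log\mathbb E\exp\phi\big(f(1:L)+\sigma e\big).$$

**Trained detector.** Enumerate as $\phi_1,\phi_2,\dots$ the functions (2), over all $L$, whose priors have finitely many rational atoms and rational weights. For a polynomial $p$, let $\tilde p=\exp(-\sigma^2\nabla^2/2)p$, so that $\mathbb E\tilde p(x+\sigma e)=p(x)$. Given $\sigma$, $B$, an integer $J$, and $T_0$ pre-change observations taken before time $1$:

1. For each $j\le J$, choose a polynomial $p_j$ within $1/J$ of $\psi_{\phi_j}$ on windows whose rows have norm at most $B$.
2. Let $\hat c_j$ be $3/J$ plus the average of $\tilde p_j$ over all sliding training windows.
3. Run the $J$ tests $(\phi_j,\hat c_j)$ with threshold $h$, and stop at the first alarm.

## 4 Theoretical Results

We first reduce the problem to a divergence, by an argument of a standard kind. For a prior on $\mathcal F_i$, let $P_i$ be the resulting law of $f_i(1:L)+\sigma e$. Let $\kappa_L(\sigma)$ be the minimum of $\mathrm{KL}(P_1\|P_0)$ over both priors.

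**Proposition 4.1.** *The limit $I(\sigma)=\lim_{\gamma\to\infty}\log\gamma/ARL_1^*(\gamma)$ exists and equals $\sup_L\kappa_L(\sigma)/L$. Every rate $0<r<I(\sigma)$ is achieved by a template score.*

The mixtures in this formula can have arbitrarily long memory, and the minimizing priors vary with $L$ and $\sigma$. Our main result evaluates the formula at both ends of the noise range.

**Theorem 4.1.** *Under Assumption 2.1, the function $\sigma\mapsto2\sigma^2I(\sigma)$ is continuous and nonincreasing, and*

$$\lim_{\sigma\to0}2\sigma^2I(\sigma)=\Delta^2,\qquad \lim_{\sigma\to\infty}2\sigma^2I(\sigma)=\Delta_{\rm det}^2.$$

*In particular, $1/I(\sigma)=O(\sigma^2)$ as $\sigma\to\infty$ if and only if $\Delta_{\rm det}>0$.*

The theorem takes a simple form for the most regular and the most chaotic dynamics.

**Corollary 4.1.**

1. *If both classes have zero topological entropy, then $I(\sigma)=\Delta^2/2\sigma^2$ for every $\sigma$.*
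2. *Suppose $\mathcal F_0=\{0\}$ and $|f(t)|=A$ for all $f\in\mathcal F_1$ and all $t$. Then $I(\sigma)=A^2/2\sigma^2$ for every $\sigma$ if and only if $\mathcal F_1$ has zero topological entropy.*
3. *Suppose measures with trivial Pinsker algebra are weakly dense in both $\mathcal M_i$. Then $\Delta_{\rm det}$ is the distance between the two sets of means $\{\mathbb E_\mu f(0):\mu\in\mathcal M_i\}$. A linear score with $L=1$ achieves every positive rate below $\Delta_{\rm det}^2/2\sigma^2$.*

Part 1 covers bounded two-sided linear recurrences of bounded order, and polynomial-phase signals of bounded degree. Part 3 covers continuous factors of mixing subshifts of finite type, because mixing Markov measures are dense on such subshifts. Thus for mixing hyperbolic dynamics, no detector improves at order $\sigma^{-2}$ on a test for a shift in the mean.

The next result describes what can happen when $\Delta_{\rm det}=0$. Call $\mu$ *$K$-sub-Gaussian* if, for all finitely supported $u$,

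$$\mathbb E_\mu\exp\sum_t\langle u(t),f(t)-\mathbb E_\mu f(0)\rangle\le\exp\Big(\tfrac K2\sum_t|u(t)|^2\Big).$$

This holds for Lipschitz observables of systems modeled by mixing Young towers with exponential tails [5].

**Theorem 4.2.**

1. *If $\mathcal M_0$ and $\mathcal M_1$ contain $K$-sub-Gaussian measures with the same mean, then $I(\sigma)\le9KB^2/2\sigma^4$.*
2. *If $\Delta>0$, there are $c_0>0$ and an integer $m$ such that $I(\sigma)\ge c_0\sigma^{-2m}$ for $\sigma\ge1$.*
3. *For every integer $m\ge1$, there are classes with $I(\sigma)\asymp\sigma^{-2m}$ as $\sigma\to\infty$.*

We now turn to SSA. Let $I_{\rm SSA}(\sigma)$ be the supremum of the rates achieved by SSA-type scores over all $L,\mathbf Q,c$, or zero if none is achieved. Let $\mathcal P$ be the set of continuous, even, strictly positive functions on the circle. Integrals with no stated measure are against $d\omega/2\pi$. Put

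$$\Phi_\sigma(p;\mu_0,\mu_1)=\int(1-p)\,dF_{\mu_1}+\int\Big(1-\frac1p\Big)dF_{\mu_0}-N\sigma^2\int(p-1-\log p).$$

**Theorem 4.3.** *For every $\sigma>0$,*

$$2\sigma^2I_{\rm SSA}(\sigma)=\min_{\mu_0\in\mathcal M_0,\ \mu_1\in\mathcal M_1}\ \sup_{p\in\mathcal P}\ \Phi_\sigma(p;\mu_0,\mu_1).$$

*This quantity is nonincreasing in $\sigma$ and tends to $\Delta_{\rm SSA}^2$ as $\sigma\to\infty$. Hence, if $\Delta_{\rm det}>0$, then $I_{\rm SSA}(\sigma)/I(\sigma)\to\Delta_{\rm SSA}^2/\Delta_{\rm det}^2$.*

Finally, the classes need not be known in advance.

**Theorem 4.4.** *Suppose $\mathcal M_0$ has a single element, and let $0<r<I(\sigma)$. Fix any sufficiently large $J$. With probability tending to one as $T_0\to\infty$, uniformly in $f_0$, the trained detector achieves the rate $r$ conditionally on its training data.*

## 5 Examples

Take $N=1$. The sinusoids below are $A\cos(\omega_it+\theta)$, with distinct $\omega_0,\omega_1\in(0,\pi)$ and unknown $\theta$. The chirps are $A\cos2\pi(\alpha_it^2+\beta t+\theta)$, with unknown $\beta,\theta$ and with $\alpha_0,\alpha_1,\alpha_0\pm\alpha_1$ irrational. Asymptotic entries refer to $\sigma\to\infty$.

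| Change | $I(\sigma)$ | $I_{\rm SSA}(\sigma)$ |
|---|---|---|
| Sinusoid to sinusoid | $A^2/2\sigma^2$ | $A^2/2\sigma^2$ |
| Zero to chirp | $A^2/4\sigma^2$ | $\sim A^4/16\sigma^4$ |
| Chirp to chirp | $A^2/2\sigma^2$ | $0$ |
| Zero to an orbit of $x\mapsto2x^2-1$ in $[-1,1]$ | $\asymp\sigma^{-4}$ | $\asymp\sigma^{-4}$ |

**Sinusoids and chirps.** These classes have zero entropy, so Corollary 4.1 gives $I(\sigma)$. The two sinusoids have disjoint atomic spectra, so $\Delta_{\rm SSA}=\Delta=A$.

By Weyl's theorem, the two chirps are uncorrelated, and each has the flat spectral density $A^2/2$. In the second row, Theorem 4.3 gives $I_{\rm SSA}=(x-\log(1+x))/2$ with $x=A^2/2\sigma^2$. In the third row the spectra agree, so $\Phi_\sigma\le0$.

**Chaos.** With fair independent bits $b_j$, the process $f(t)=\cos(2\pi\sum_{j\ge1}2^{-j}b_{t+j})$ is a stationary orbit of mean zero. The bounded differences inequality makes it $\pi^2$-sub-Gaussian, so Theorem 4.2 gives the upper bound.

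Any invariant measure of power $v$ has mean $2v-1$. Thus $v\ge(2v-1)^2$, and so $v\ge1/4$. A constant $p$ in Theorem 4.3 now gives the lower bound.

## 6 Limitations

The results are first order in $\log\gamma$, with $N$ fixed, and exclude unbounded trends. The lower bounds on delay use (1), which is stronger than a constraint on $ARL_0$ alone. Theorem 4.3 does not cover scores that change with $\gamma$. The trained detector is not claimed to be computationally efficient, and we give no explicit bounds on $J$, $T_0$ or its constant $C$.

## A Related Work

**Singular Spectrum Analysis.** Moskvina and Zhigljavsky [16] proposed an SSA algorithm for CPD. The work [1] developed a multivariate CUSUM version with ARL bounds under a low-rank model. Changes in nonlinear dynamics have been studied experimentally, for instance with reservoir computers [19]. We know of no earlier evaluation of the optimal weak-signal delay for general dynamics.

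**CUSUM Tests and Composite Hypotheses.** Lorden [13] and Lai [10] established the role of the Kullback–Leibler rate. Tests based on least favorable laws or closest mixtures appear in [23, 9]. Ramdas [20] characterizes detectability for general i.i.d. classes. Proposition 4.1 follows this tradition, and its converse uses the reverse hypercontractivity method of Liu, van Handel and Verdú [12]. Our contribution is the evaluation of the resulting rate.

**Entropy and Noisy Dynamics.** Furstenberg [6] connected filtering with disjointness, and Lalley [11] found obstructions to denoising chaotic orbits. McGoff and Nobel [14] showed that, for zero-entropy models, empirical risk minimization is governed by a distance defined through joinings. The distance $\Delta$, and the spectral Hellinger formula for Gaussian processes, go back to Gray, Neuhoff and Shields [8].

The closest precedent is the work of Pinsker, Prelov and Verdú [18] on information rates for weak stationary signals in Gaussian noise. The idea that the zero-entropy component behaves separately in this limit comes from that line of work. Theorem 4.1 concerns two composite, non-Gaussian hypotheses and holds in the worst case over all orbits.

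**Techniques.** The coupling in Step I of Appendix B.3 is the entropic transport description of likelihood [21]. Step III uses Misiurewicz's blocking argument [15]. Lemma B.5 combines entropy, transport and Fisher information in the spirit of Otto and Villani [17]. Parts 2 and 3 of Theorem 4.2 use the familiar method of matching moments, as in [2].

## B Proofs of Results in Section 4

### B.1 Definitions and Helper Lemmas

We write $H$ for Shannon entropy, $\mathrm{MI}$ for mutual information, $W_2$ for the quadratic Wasserstein distance, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. We use the Donsker–Varadhan inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pu-\log\mathbb E_Qe^u$.

**Gaussian inequalities.**

**Lemma B.1** ([3, 4, 22]). *Let $G=\mathcal N(0,\sigma^2\mathbf I)$, let $Z,Z'\sim G$ be independent, and let $0<\rho<1$.*

1. $\mathrm{KL}(P\|G)\le\frac{\sigma^2}2\mathbb E_P|\nabla\log(dP/dG)|^2$.
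2. $W_2(P,G)^2\le2\sigma^2\mathrm{KL}(P\|G)$. *The same bound holds for the squared norm of the mean of $P$.*
3. *If $U$ is independent of $Z$, then* $\mathrm{KL}(\rho U+\sqrt{1-\rho^2}Z\,\|\,G)\le\rho^2\mathrm{KL}(U\|G)$.
4. *If $0\le\chi\le1$, then* $\mathbb E_Z\log\mathbb E_{Z'}\chi(\rho Z+\sqrt{1-\rho^2}Z')\ge(1-\rho^2)^{-1}\log\mathbb E\chi(Z)$.

**Ergodic theory.**

**Lemma B.2.** *Let $z(t)=z(0)\circ S^t$ be a finite-valued process on an invertible measure-preserving system with Pinsker algebra $\Pi$. Then*

$$\lim_{k\to\infty}H\big(z(0)\mid z(-k),z(-2k),\dots;\Pi\big)=H(z(0)\mid\Pi).$$

*Proof.* We use three standard facts [7, Chapter 18]. The maps $S$ and $S^k$ have the same Pinsker algebra. Conditioning on it does not change entropy rates. It contains the tail algebra $\mathcal T$ of every finite-valued process.

By the first two facts, $\Pi$ can be removed from the conditioning on the left. The resulting entropy is at least $H(z(0)\mid z(t),t\le-k)$, which tends to $H(z(0)\mid\mathcal T)\ge H(z(0)\mid\Pi)$. The reverse inequality holds because conditioning reduces entropy. ∎

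**Lemma B.3.** *Let $u$ be continuous on a compact shift-invariant set, and let $a>\max_\mu\int u\,d\mu$, where $\mu$ ranges over invariant probability measures. Then $\sum_{t=1}^nu(S^tf)\le na+C$ for all $f$ and $n$.*

*Proof.* Otherwise there are arbitrarily long orbit segments with average at least $a$. A weak limit of their empirical measures is invariant and contradicts the choice of $a$. ∎

**Window CUSUM tests.**

**Lemma B.4.** *Let $\phi$ be Lipschitz, or of SSA type with $2\sigma^2\mathbf Q\prec\mathbf I$. The false alarm bound in Definition 3.1 holds if $c>\max_{\mathcal M_0}\int\psi_\phi\,d\mu$. The delay bound holds if $0<r<\min_{\mathcal M_1}\int m_\phi\,d\mu-c$.*

*Proof.* As in [1], split consecutive scores into $L$ residue classes, each consisting of independent terms. With no change, Hölder's inequality and Lemma B.3 give, for some $\epsilon>0$,

$$\mathbb E\exp\sum_{j=t-n+1}^tD(j)\le\exp\sum_{j=t-n+1}^t\big(\psi_\phi(S^{j-L}f_0)-c\big)\le Ce^{-\epsilon n}.$$

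Markov's inequality and summation over $n$ give $P(y(t)\ge h)\le C'e^{-h}$. A union bound over $t$ proves the first claim.

Let $\Sigma_n$ be the sum of the first $n$ scores that use only post-change data. It is independent of the pre-change data. By Lemma B.3, $\mathbb E\Sigma_n\ge r'n-C$ for some $r'>r$. Splitting into residue classes shows that its fourth central moment is $O(n^2)$, uniformly in $f_1$. Hence $P(\Sigma_n<h)=O(n^{-2})$ for $n\ge h/r+C'$. Since $\Sigma_n\ge h$ forces a delay of at most $n+L-1$, summing over $n$ proves the second claim. ∎

**Two Gaussian mixtures.** The next inequality bounds the divergence between two mixtures by the difference of their means and by how much of each signal can be estimated.

**Lemma B.5.** *Let $\xi_0,\xi_1$ be bounded random vectors. Let $P_i$ be the law of $Y_i=\xi_i+\sigma e$, where $e$ is an independent standard Gaussian vector. Put $a_i=\|\mathbb E[\xi_i\mid Y_i]-\mathbb E\xi_i\|_2$. Then*

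$$\sigma\sqrt{2\,\mathrm{KL}(P_1\|P_0)}\le|\mathbb E\xi_1-\mathbb E\xi_0|+a_1+2a_0.$$

*Proof.* Translate so that $\mathbb E\xi_0=0$, and put $v=\mathbb E\xi_1$. The function $\ell=\log(dP_0/dG)$ is convex, and $\nabla\ell(Y_0)=\sigma^{-2}\mathbb E[\xi_0\mid Y_0]$. Parts 1 and 2 of Lemma B.1 give $2\sigma^2\mathrm{KL}(P_0\|G)\le a_0^2$ and $W_2(P_0,G)\le a_0$.

The same reasoning applies to the centered vector $Y_1-v$. Translating a centered law by $v$ adds $|v|^2/2\sigma^2$ to its divergence from $G$. Therefore

$$2\sigma^2\mathrm{KL}(P_1\|G)\le|v|^2+a_1^2,\qquad W_2(P_1,P_0)\le|v|+a_1+a_0.$$

Couple $Y_0$ and $Y_1$ optimally for $W_2$. Since $\ell$ is convex and $\mathbb E\ell(Y_0)\ge0$,

$$\mathbb E\ell(Y_1)\ge\mathbb E\langle\nabla\ell(Y_0),Y_1-Y_0\rangle\ge-\sigma^{-2}a_0(|v|+a_1+a_0).$$

Finally, $\mathrm{KL}(P_1\|P_0)=\mathrm{KL}(P_1\|G)-\mathbb E\ell(Y_1)$, so

$$2\sigma^2\mathrm{KL}(P_1\|P_0)\le|v|^2+a_1^2+2a_0(|v|+a_1+a_0)\le(|v|+a_1+2a_0)^2.\qquad∎$$

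### B.2 Proof of Proposition 4.1

Put $\kappa(\sigma)=\sup_L\kappa_L(\sigma)/L$, which is at most $2B^2/\sigma^2$.

**Step I. Continuity.** Let $s=\sigma^{-2}$. For priors $\pi_i$ on windows, define

$$\ell_i(z,s)=\log\int e^{\langle a,z\rangle-s|a|^2/2}\,\pi_i(da).$$

Then $\mathrm{KL}(P_1\|P_0)=\mathbb E(\ell_1-\ell_0)(s\xi+\sqrt s\,e,\ s)$ with $\xi\sim\pi_1$. This is weakly continuous in the priors, so the minimum $\kappa_L$ is attained.

Each $\ell_i$ is $B\sqrt L$-Lipschitz in $z$ and $B^2L/2$-Lipschitz in $s$. Replacing $s$ by $s'$ thus changes the divergence by at most

$$L\big(3B^2|s-s'|+2B\sqrt N\,|\sqrt s-\sqrt{s'}|\big).$$

Hence $\kappa$ is continuous.

**Step II. Achievability.** Take minimizing priors and let $\phi=\log(dP_1/dP_0)$, a template score. Move either prior toward a point mass and differentiate the divergence. This is justified because all density ratios are bounded by $e^{C(1+|x|)}$. Minimality gives

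$$\mathbb Ee^{\phi(g(1:L)+\sigma e)}\le1\quad(g\in\mathcal F_0),\qquad \mathbb E\phi(f(1:L)+\sigma e)\ge\kappa_L\quad(f\in\mathcal F_1).$$

Thus $\psi_\phi\le0$ on $\mathcal F_0$ and $m_\phi\ge\kappa_L/L$ on $\mathcal F_1$. By Lemma B.4 with a small $c>0$, every positive $r<\kappa(\sigma)$ is achieved.

**Step III. Converse.** Let $\hat\tau$ have level $\gamma$ and finite delay $d$. Fix $\epsilon>0$ and $0<\rho<1$, and put $n=\lceil(1+\epsilon)d\rceil$. Define

$$\chi(x)=P(\hat\tau\le n\mid X(1:n)=x),\qquad u(x)=\mathbb E\chi\big(x+\sigma\sqrt{1-\rho^2}\,e\big).$$

For $g\in\mathcal F_0$, condition (1) gives $\mathbb Eu(g(1:n)+\rho\sigma e)\le n/\gamma$.

For $f\in\mathcal F_1$, Markov's inequality with $\tau=1$ gives $\mathbb E\chi(f(1:n)+\sigma e)\ge\epsilon/(1+\epsilon)$. Part 4 of Lemma B.1 then gives $\mathbb E\log u(f(1:n)+\rho\sigma e)\ge-C_{\epsilon,\rho}$.

Apply the Donsker–Varadhan inequality to $\log u$ and the minimizing mixtures at noise level $\rho\sigma$. We obtain

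$$\log\gamma\le n\,\kappa(\rho\sigma)+\log n+C_{\epsilon,\rho}.$$

Thus $\limsup_{\gamma\to\infty}\log\gamma/ARL_1^*(\gamma)\le(1+\epsilon)\kappa(\rho\sigma)$. Let $\epsilon\to0$ and $\rho\to1$, using Step I. ∎

### B.3 Proof of Theorem 4.1

Continuity was proved above. Write $d=f-g$ and $V_\lambda=\mathbb E_\lambda[d(0)\mid\Pi_\lambda]$. Let $G_1$ denote the standard Gaussian law.

**Step I. A coupling formula and monotonicity.** Consider any joint law of $(f,g,e)$ in which $f\in\mathcal F_1$, $g\in\mathcal F_0$, and $e\in\mathbb R^{L\times N}$ is standard Gaussian and independent of $f$. The signal $g$ may depend on both $f$ and $e$. Define $e'$ by

$$Y=f(1:L)+\sigma e=g(1:L)+\sigma e'.$$

We claim that

$$\kappa_L(\sigma)=\min\ \mathbb E\,\mathrm{KL}\big(\mathrm{law}(e'\mid g)\,\|\,G_1\big),\tag{3}$$

where the minimum is over all such laws.

The expectation in (3) is the divergence of $(g,Y)$ from the no-change model whose prior is the law of $g$. By data processing it is at least $\kappa_L$. Conversely, take minimizing priors, and draw $g$ from the no-change posterior given $Y$. The divergence of $(g,Y)$ from that no-change model equals $\kappa_L$. By the chain rule, it is at least the expectation in (3). This proves the claim.

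For $0<\rho<1$, replace $\sigma$ by $\sigma/\rho$ and $e$ by $\rho e+\sqrt{1-\rho^2}e''$, where $e''$ is an independent standard Gaussian. Then $e'$ becomes $\rho e'+\sqrt{1-\rho^2}e''$. Part 3 of Lemma B.1 gives $\kappa_L(\sigma/\rho)\le\rho^2\kappa_L(\sigma)$, which proves monotonicity.

By convexity of the divergence, a minimizer in (3) also satisfies

$$d(1:L)=\sigma(e'-e),\qquad e\sim G_1,\qquad \mathrm{KL}(e'\|G_1)\le L\,I(\sigma).\tag{4}$$

**Step II. The limit of small noise.** Point priors give $2\sigma^2\kappa_L\le\min_{f,g}|d(1:L)|^2\le L\Delta^2$.

In the other direction, (4) and part 2 of Lemma B.1 give

$$\|d(1:L)\|_2\le\sigma\big(2\sqrt{NL}+\sqrt{2LI(\sigma)}\big).$$

Lemma B.3 shows that $\min_{f,g}|d(1:L)|^2/L\to\Delta^2$. Hence $\Delta-2\sigma\sqrt N\le\sigma\sqrt{2I(\sigma)}\le\Delta$.

**Step III. The deterministic part is visible at every noise level.** Fix $\sigma$. Let $\lambda_L$ be the law of $(f,g)$ in (4). Along a subsequence, the averages $\bar\lambda_L=L^{-1}\sum_{t=1}^LS^t_*\lambda_L$ converge weakly to some $\lambda\in\Lambda$. We show that $\|V_\lambda\|_2^2\le2\sigma^2I(\sigma)$.

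Fix $\delta>0$. There is a finite-valued function $w:\mathcal F_1\times\mathcal F_0\to\mathbb R^N$ with the following properties under $\lambda$:

- $\|w-V_\lambda\|_2\le\delta$;
- the level sets of $w$ have null boundaries;
- the process $w\circ S^t$ has entropy rate below $\delta$.

To construct it, first quantize $V_\lambda$. The result is $\Pi_\lambda$-measurable and so has entropy rate zero. Then modify it on a set of small measure, keeping the same range, to obtain null boundaries. By Fano's inequality the entropy rate stays small.

Choose $k$ so that $w^{(k)}=(w,\dots,w\circ S^{k-1})$ has entropy below $k\delta$ under $\lambda$. Under $\lambda_L$, let $W=(w\circ S^t)_{t=1}^L$. Cover $\{1,\dots,L\}$ by blocks of length $k$, in each of the $k$ possible alignments. Subadditivity and concavity of entropy give

$$kH(W)\le L\,H_{\bar\lambda_L}(w^{(k)})+k^2\log|\operatorname{range}w|.$$

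Because the boundaries are null, $H_{\bar\lambda_L}(w^{(k)})\to H_\lambda(w^{(k)})$. Thus $H(W)\le\delta L$ for large $L$ in the subsequence.

For any random vector $U$, we have $\mathbb E\,\mathrm{KL}(\mathrm{law}(U\mid W)\|G_1)=\mathrm{KL}(U\|G_1)+\mathrm{MI}(U;W)$. Part 2 of Lemma B.1 and the Cauchy–Schwarz inequality therefore give

$$\mathbb E\langle W,U\rangle\le\|W\|_2\sqrt{2\,\mathrm{KL}(U\|G_1)+2H(W)}.$$

Apply this with $U=e'$ and with $U=-e$, and use (4). Dividing by $L$ and passing to the limit,

$$\mathbb E_\lambda\langle w,d(0)\rangle\le\sigma\|w\|_2\Big(\sqrt{2I(\sigma)+2\delta}+\sqrt{2\delta}\Big).$$

As $\delta\to0$, the left side tends to $\|V_\lambda\|_2^2$ and $\|w\|_2\to\|V_\lambda\|_2$. Hence $\Delta_{\rm det}^2\le\|V_\lambda\|_2^2\le2\sigma^2I(\sigma)$.

**Step IV. Strong noise hides the remainder.** Now fix any $\lambda\in\Lambda$ and write $\Pi=\Pi_\lambda$. Let $Y=f(1:L)+\sigma e$, with $e$ independent of $(f,g)$. Define

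$$\eta_1(\sigma)^2=\sup_L\frac1L\sum_{t=1}^L\mathbb E\big|\mathbb E[f(t)\mid Y,\Pi]-\mathbb E[f(t)\mid\Pi]\big|^2.$$

Define $\eta_0$ in the same way with $g$ in place of $f$. We claim that both tend to zero as $\sigma\to\infty$.

Let $z(t)$ be a fixed finite quantization of $f(t)$, with $|z(t)|\le B$ and $|z(t)-f(t)|\le\delta$. By Lemma B.2 and the chain rule, there is a $k$, independent of $L$ and $\sigma$, such that

$$H(z_R\mid\Pi)\ge\sum_{t\in R}H(z(t)\mid\Pi)-|R|\delta^2$$

for every residue class $R\subset\{1,\dots,L\}$ modulo $k$. We also have $H(z_R\mid Y,\Pi)\le\sum_{t\in R}H(z(t)\mid Y,\Pi)$. Subtracting,

$$\sum_{t\in R}\mathrm{MI}(z(t);Y\mid\Pi)\le\mathrm{MI}(z_R;Y\mid\Pi)+|R|\delta^2\le\frac{LB^2}{2\sigma^2}+|R|\delta^2.$$

The last step is the energy bound for a Gaussian channel.

By Pinsker's inequality, the squared distance between the means of two laws on the ball of radius $B$ is at most $2B^2$ times their divergence. Summing over the $k$ classes and undoing the quantization gives

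$$\eta_1(\sigma)\le2\delta+B\sqrt{kB^2/\sigma^2+2\delta^2}.$$

Let $\sigma\to\infty$ and then $\delta\to0$. The argument for $\eta_0$ is identical.

**Step V. The limit of large noise.** The regular conditional laws of $f$ and $g$ given $\Pi$ are almost surely priors on $\mathcal F_1$ and $\mathcal F_0$. The divergence between their mixtures is therefore at least $\kappa_L$. Since $\Pi$ is invariant, their means at time $t$ differ by $V_\lambda\circ S^t$.

Apply Lemma B.5 to these priors, take expectations, and use the Cauchy–Schwarz inequality. For every $L$,

$$\sigma\sqrt{2\kappa_L/L}\le\|V_\lambda\|_2+\eta_1(\sigma)+2\eta_0(\sigma).$$

Take the supremum over $L$, let $\sigma\to\infty$, and then take the infimum over $\lambda$. This gives $\lim_{\sigma\to\infty}2\sigma^2I(\sigma)\le\Delta_{\rm det}^2$. Step III gives the opposite inequality. ∎

### B.4 Proof of Corollary 4.1

In part 1, the variational principle shows that every $\lambda\in\Lambda$ has zero entropy. Thus $\Delta_{\rm det}=\Delta$, and Theorem 4.1 applies.

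In part 2, $\Delta=A$. If $\mathcal F_1$ has positive entropy, so does some invariant measure. Under that measure $f(0)$ is not $\Pi$-measurable, since its shifts generate all events. Hence $\Delta_{\rm det}<A$, and the formula fails for large $\sigma$. The other direction is part 1.

In part 3, let $a_0,a_1$ be closest points of the two compact convex sets of means. Jensen's inequality gives $\Delta_{\rm det}\ge|a_1-a_0|$. A product of measures with trivial Pinsker algebras again has a trivial Pinsker algebra [7], so density gives equality. For $\phi(x)=\langle a_1-a_0,x\rangle/\sigma^2$,

$$\min_{\mathcal M_1}\int m_\phi\,d\mu-\max_{\mathcal M_0}\int\psi_\phi\,d\mu=\frac{|a_1-a_0|^2}{2\sigma^2}.$$

Lemma B.4 completes the proof. ∎

### B.5 Proof of Theorem 4.2

**Step I. Sub-Gaussian laws.** Use the two measures as priors. The Donsker–Varadhan inequality with linear test functions shows that a posterior whose mean has moved by $v$ has divergence at least $|v|^2/2K$ from its prior. In Lemma B.5 we therefore have

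$$a_i^2\le2K\,\mathrm{MI}(\xi_i;Y_i)\le KLB^2/\sigma^2.$$

The means agree, so $2\sigma^2\kappa_L\le9KLB^2/\sigma^2$.

**Step II. A polynomial lower bound.** If $\Delta>0$, Lemma B.3 shows that for some $L$ the two compact sets of windows are disjoint. Choose a polynomial $p$, of degree $m$, that is at least $1$ on the windows of $\mathcal F_1$ and at most $0$ on those of $\mathcal F_0$.

For $\sigma\ge1$ and any priors, $\mathbb E_{P_i}\tilde p^{\,2}\le C\sigma^{2m}$. By the Cauchy–Schwarz inequality,

$$1\le(\mathbb E_{P_1}\tilde p-\mathbb E_{P_0}\tilde p)^2\le4C\sigma^{2m}\int\big(\sqrt{dP_1}-\sqrt{dP_0}\big)^2\le4C\sigma^{2m}\,\mathrm{KL}(P_1\|P_0).$$

Since $I(\sigma)\ge\kappa_L/L$, part 2 follows.

**Step III. Every exponent occurs.** Let $\mathcal F_0$ and $\mathcal F_1$ consist of all sequences of even, respectively odd, integers in $[0,m]$. Step II applies with $L=1$ and an interpolating polynomial of degree $m$.

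For the upper bound, use i.i.d. priors with weights $2^{1-m}\binom mj$. Translate both so that the pre-change prior is centered, and let $\delta_j$ be the difference of their $j$th moments. Then $|\delta_j|\le2m^j$. Also $\delta_j=0$ for $j<m$, because an $m$th finite difference annihilates polynomials of lower degree.

For a single observation, Jensen's inequality gives $dP_0/dG\ge e^{-m^2/2\sigma^2}$. The Hermite expansion then gives

$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le e^{m^2/2\sigma^2}\sum_{j\ge m}\frac{\delta_j^2}{j!\,\sigma^{2j}}=O(\sigma^{-2m}).$$

Divergence is additive over independent observations, so $I(\sigma)=O(\sigma^{-2m})$. ∎

### B.6 Proof of Theorem 4.3

Let $T_L(p)$ be the $L\times L$ Toeplitz matrix with symbol $p\in\mathcal P$. It is a compression of multiplication by $p$, so Jensen's operator and trace inequalities give

$$T_L(p)^{-1}\preceq T_L(1/p),\qquad \log\det T_L(p)\ge L\int\log p.\tag{5}$$

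The functional $\Phi_\sigma$ is concave and continuous in $p$. It is affine and continuous on the compact convex set $\mathcal M_0\times\mathcal M_1$. By the minimax theorem, the minimum and supremum in the statement can be exchanged.

**Step I. Achievability.** Given $p$, put $T=T_L(p)$ and $\phi(x)=\operatorname{tr}(x^T(\mathbf I-T)x)/2\sigma^2$. For a window $g$, Gaussian integration gives

$$\mathbb Ee^{\phi(g+\sigma e)}=(\det T)^{-N/2}\exp\frac{\operatorname{tr}\big(g^T(T^{-1}-\mathbf I)g\big)}{2\sigma^2}.$$

Let a subscript $L$ denote the Fejér mean of a function. Using (5),

$$2\sigma^2\int m_\phi\,d\mu_1=\int(1-p_L)\,dF_{\mu_1}+N\sigma^2\int(1-p),$$

$$2\sigma^2\int\psi_\phi\,d\mu_0\le\int\big((1/p)_L-1\big)\,dF_{\mu_0}-N\sigma^2\int\log p.$$

Fejér means converge uniformly, and the spectral measures have mass at most $B^2$. The difference of the two left sides is thus at least $\Phi_\sigma-o(1)$ as $L\to\infty$, uniformly in $\mu_0,\mu_1$. Lemma B.4 gives $2\sigma^2I_{\rm SSA}\ge\sup_p\min_{\mu_0,\mu_1}\Phi_\sigma$.

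**Step II. What the delay bound requires.** Suppose that $(L,\mathbf Q,c)$ achieves $r>0$. Put $q(\omega)=L^{-1}\sum_{j,k}\mathbf Q_{jk}\cos((j-k)\omega)$.

Take $\tau=1$ and draw $f_1$ from an ergodic $\mu_1$. The scores are stationary and ergodic, with mean

$$\bar m=\int q\,dF_{\mu_1}+N\sigma^2\int q-c.$$

Hence $\max_{t\le n}y(t)/n\to\max(\bar m,0)$ almost surely. Fatou's lemma and the delay bound force $\bar m\ge r$. With $p_0=1-2\sigma^2q$, this reads

$$2\sigma^2(r+c)\le\int(1-p_0)\,dF_{\mu_1}+N\sigma^2\int(1-p_0).\tag{6}$$

By ergodic decomposition, (6) holds for all $\mu_1\in\mathcal M_1$.

**Step III. What the false alarm bound requires.** Draw $g$ from an ergodic $\mu_0$, and fix $u\in\mathcal P$. Filter each channel of $g$ with frequency response $u$, and each channel of $\sigma e$ with response $\sqrt u$. Let $Y$ be the sum of the two outputs. It is stationary and ergodic, and its mean score is

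$$\tilde m=\int qu^2\,dF_{\mu_0}+N\sigma^2\int qu-c.$$

By (5), the divergence of $(g,Y(1:n))$ from the no-change model with prior $\mu_0$ is at most $n\tilde k$, where

$$\tilde k=\frac1{2\sigma^2}\int(u-1)^2\,dF_{\mu_0}+\frac N2\int(u-1-\log u)\ge0.$$

Suppose $\tilde m>0$, and take $h=(1-\epsilon)n\tilde m$. An alarm by time $n$ has probability tending to one under $Y$. Under the no-change model its probability is at most $Cne^{-h}$. Data processing gives $n\tilde k\ge(1-o(1))h$, so $\tilde m\le\tilde k$. This inequality is trivial when $\tilde m\le0$. Rearranging it,

$$\int(2u-1-p_0u^2)\,dF_{\mu_0}+N\sigma^2\int(1+\log u-p_0u)\le2\sigma^2c.\tag{7}$$

Again this extends to all invariant $\mu_0$.

If $p_0$ were negative somewhere, increasing $u$ on that set would make the left side of (7) unbounded. So $p_0\ge0$. Take $p=p_0+\epsilon$ and $u=1/p$. Then (7) implies

$$\int(1/p-1)\,dF_{\mu_0}-N\sigma^2\int\log p\le2\sigma^2c.$$

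Together with (6), this gives $2\sigma^2r\le\Phi_\sigma(p;\mu_0,\mu_1)+\epsilon(B^2+N\sigma^2)$ for all $\mu_0,\mu_1$. Letting $\epsilon\to0$ proves the formula for $I_{\rm SSA}$.

**Step IV. The limit of large noise.** Monotonicity holds because $p-1-\log p\ge0$. Fix $\mu_0,\mu_1$. For $a,b\ge0$,

$$\sup_{p>0}\big[(1-p)a+(1-1/p)b\big]=(\sqrt a-\sqrt b)^2.$$

The singular parts therefore contribute at most their squared Hellinger distance to $\Phi_\sigma$.

Now let $a,b$ be the densities of the absolutely continuous parts of $F_{\mu_1},F_{\mu_0}$. The remaining contribution is at most

$$\int\sup_{p>0}\big[(1-p)a+(1-1/p)b-N\sigma^2(p-1-\log p)\big].$$

The integrand lies between $0$ and $a+b$ and tends to zero as $\sigma\to\infty$. By dominated convergence, so does the integral.

Conversely, choose a symmetric Lebesgue-null set carrying both singular parts. Take $p=1$ off this set. On it, take $p=\sqrt{dF^s_{\mu_0}/dF^s_{\mu_1}}$, truncated to $[1/M,M]$. By Lusin's theorem, $p$ is a limit of functions in $\mathcal P$ with the same bounds, almost everywhere for $F_{\mu_0}+F_{\mu_1}+d\omega$. Letting $M\to\infty$ shows that $\sup_p\Phi_\sigma$ is at least the squared Hellinger distance for every $\sigma$.

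Thus $\sup_p\Phi_\sigma$ decreases to that distance. Exchanging the infima over $\sigma$ and over $(\mu_0,\mu_1)$ gives the limit $\Delta^2_{\rm SSA}$. The last assertion follows from Theorem 4.1. ∎

### B.7 Proof of Theorem 4.4

Let $\mathcal M_0=\{\mu_0\}$ and $c_j=\int\psi_{\phi_j}\,d\mu_0$.

**Step I. The list contains a good score.** Choose $L$ with $\kappa_L/L>r$. Approximate its minimizing priors weakly by rational priors supported in a fixed compact set. The functions (2) then converge locally uniformly, with a common Lipschitz constant. Hence $m_\phi$ and $\psi_\phi$ converge uniformly on both classes. By Step II of Appendix B.2, some index $j_*$ satisfies

$$\min_{\mathcal M_1}\int m_{\phi_{j_*}}\,d\mu-c_{j_*}>r+5/J$$

for all sufficiently large $J\ge j_*$.

**Step II. Calibration.** Fix such a $J$. By Lemma B.3 applied to $\pm\psi_{\phi_j}$, the training average of $\tilde p_j$ has mean within $1/J+o(1)$ of $c_j$. Its variance is $O(1/T_0)$, because disjoint windows are independent. Both bounds are uniform in $f_0$. With probability tending to one,

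$$c_j+1/J\le\hat c_j\le c_j+5/J\qquad\text{for all }j\le J.$$

Condition on training data with this property. The monitoring noise is independent of these data, and alarm times are nondecreasing in $c$. Lemma B.4 with $c=c_j+1/J$, summed over $j\le J$, gives the false alarm bound. The same lemma for $j_*$, with $c=c_{j_*}+5/J$, gives the delay bound. ∎
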